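# A COMPARISON OF SUCCESSIVE OVERRELAXATION AND CHEBYSHEV SEMI-ITERATION FOR MATRICES WITH THREE OR MORE COLORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The aim of this paper is to carry Varga's comparison [16] of successive overrelaxation (SOR) with Chebyshev semi-iteration beyond matrices with property (A). We consider equations

$$Au=k,$$

where $A$ is real, symmetric and positive definite, and the unknowns are divided into $p$ groups, or colors, which are relaxed in turn. When unknowns of one color are not coupled to each other, this is point SOR in a $p$-color ordering. Property (A) is the case $p=2$. We assume that the eigenvalues of the Jacobi matrix lie in $[-\nu,\mu]$, and we assume nothing about the signs of the entries.

For $p=2$ the Jacobi spectrum is symmetric, so one may take $\nu=\mu$. Theorem 1 of [16], which is credited there to Young, then says that optimal SOR is at least twice as fast as every semi-iterative method based on the Jacobi method. Eiermann and Varga [3] later showed that, in the same setting, no semi-iteration applied to SOR with any factor improves on optimal SOR. Hadjidimos and Stylianopoulos [5] treated complex spectra. These results require a consistent ordering.

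Less is known without one. For Stieltjes matrices, Kahan's theorem [7], [18, §4.4] guarantees SOR the rate of the Chebyshev method on $[-\mu,\mu]$. This falls short of the Chebyshev rate on $[-\nu,\mu]$ when $\nu<\mu$. Adams, LeVeque and Young [1] analyzed the nine-point Laplacian. The general estimates of Oswald [9] and Oswald and Zhou [10] give rates proportional to $1-\mu$, whereas the Chebyshev rate is of order $(1-\mu)^{1/2}$.

We show that the proper replacement for $\nu=\mu$ is the relation $\mu=(p-1)\nu$, which is the case of equality in Hoffman's inequality [6]. Suppose that it holds, that $p\ge3$ and that $0<\mu<1$. Define $h>0$ by

$$\frac{\sinh ph}{\sinh h}=1+\frac1\nu. \tag{1}$$

Then the best relaxation factor for the class of all such matrices is $1+e^{-(p+1)h}$, and the rate which it guarantees is exactly $ph$ (Theorem 2). It follows that SOR is more than $\Gamma_p$ times as fast as every semi-iterative method based on the Jacobi method and the interval $[-\nu,\mu]$, where

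$$\Gamma_3=\frac{3\sqrt3}{4},\qquad \Gamma_4=\frac4{\sqrt{10}},\qquad \Gamma_p=\frac p{p-1}\quad(p\ge5). \tag{2}$$

These constants are best possible (Theorem 3).

For arbitrary intervals, with $p\ge3$ fixed and $\mu\to1$, we find the worst-case rate of optimal SOR to leading order, uniformly in $\nu$ (Theorem 4). In this limit SOR is the faster method up to the threshold

$$\nu=\frac{\mu}{p-1}+\beta_p(1-\mu)^{1/2},$$

with an explicit constant $\beta_p$. Beyond it, SOR is the slower method in the worst case (Theorem 5).

The last section returns to the case $\mu=(p-1)\nu$ and applies semi-iteration to the optimal SOR operator itself. For two colors this gains nothing. For each fixed $p\ge3$ it multiplies the worst-case rate by a factor tending to $\sqrt2$ as $\mu\to1$ (Theorem 6).

**2. The methods and their eigenvalues.** Write $A=(A_{kl})$, $0\le k,l\le p-1$, in block form, and let $D$ be its block diagonal part. The Jacobi matrix is $B=I-D^{-1}A$. If $L$ is the strictly lower block triangular part of $B$, the SOR operator is

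$$\mathcal L_\omega=I-(\omega^{-1}I-L)^{-1}D^{-1}A,\qquad 0<\omega<2 .$$

Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes $B$ and $\mathcal L_\omega$ by a similarity. We therefore take $D=I$, and norms are Euclidean after this normalization. All our extremal matrices have $D=I$ from the outset, so the results hold both for block SOR and for point SOR in a $p$-color ordering.

For $0<\mu<1$ and $\nu>0$, let $\mathcal K(\mu,\nu)$ be the class of all such $A$, of any order, for which the eigenvalues of $B$ lie in $[-\nu,\mu]$. Put $\eta=e^{2\pi i/p}$, $V=\operatorname{diag}(I,\eta I,\dots,\eta^{p-1}I)$ and $A^{(j)}=V^jAV^{-j}$. The matrices $A^{(j)}$ are unitarily similar to $A$, and

$$A^{(0)}+A^{(1)}+\dots+A^{(p-1)}=pI .$$

Hence $B\ge-\nu I$ implies $B\le(p-1)\nu I$, and $B\le\mu I$ implies $B\ge-(p-1)\mu I$. This is Hoffman's inequality [6], in the derivation of Wocjan and Elphick [19]. We may thus assume, without changing the class, that

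$$\frac{\mu}{p-1}\le\nu\le(p-1)\mu . \tag{3}$$

A semi-iterative method based on $B$ multiplies the initial error by $\varphi_n(B)$, where $\varphi_n$ is a real polynomial of degree at most $n$ with $\varphi_n(1)=1$. As in [16], its average rate on $[-\nu,\mu]$ is $-n^{-1}\log\max_{[-\nu,\mu]}|\varphi_n|$. By the extremal property of the Chebyshev polynomials, the largest possible value of this rate is $n^{-1}\log\cosh nR_C$, where $R_C>0$ is given by

$$\cosh^2\frac{R_C}2=\frac{1+\nu}{\mu+\nu}. \tag{4}$$

This value is less than $R_C$, and tends to $R_C$ as $n\to\infty$.

The rate of SOR for a given matrix is $-\log\rho(\mathcal L_\omega)$, where $\rho$ denotes the spectral radius. Let $\Sigma_\omega$ be the set of all eigenvalues of $\mathcal L_\omega$ as $A$ ranges over $\mathcal K(\mu,\nu)$. The best rate which SOR can guarantee on the class is

$$R_S=\sup_{0<\omega<2}\Bigl(-\log\sup_{\lambda\in\Sigma_\omega}|\lambda|\Bigr).$$

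We begin by finding $\Sigma_\omega$. Put $\sigma=(2-\omega)/\omega$ and

$$P=\Bigl\{(\alpha_0,\dots,\alpha_{p-1}):\ 1-\mu\le\alpha_j\le1+\nu,\ \ \sum\alpha_j=p\Bigr\}.$$

**Theorem 1.** *Let $p\ge2$, and let $\zeta$ be any $p$th root of $\lambda$. Then $\lambda\in\Sigma_\omega$ if and only if $\lambda\neq1$ and*

$$\frac1p\sum_{j=0}^{p-1}\alpha_j\,\frac{1+\eta^j\zeta}{1-\eta^j\zeta}=\sigma \tag{5}$$

*for some $\alpha\in P$. For each $\alpha\in P$ there is a matrix in $\mathcal K(\mu,\nu)$, of order $2p$ and independent of $\omega$, whose SOR operator has the eigenvalue $\zeta^p$ for every root $\zeta$ of* (5).

**Proof.** Since $\sum\alpha_j=p$, equation (5) is equivalent to $p^{-1}\sum\alpha_j/(1-\eta^j\zeta)=1/\omega$. The number $1$ is never an eigenvalue, because $A$ is nonsingular. The determinant of $\mathcal L_\omega$ is a power of $1-\omega$. So $0$ is an eigenvalue exactly when $\omega=1$, in agreement with (5).

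A number $\lambda\ne0,1$ is an eigenvalue of $\mathcal L_\omega$ exactly when $1/\omega$ is an eigenvalue of $Q=(1-\lambda)^{-1}A+L$. Let $\Delta=\operatorname{diag}(I,\zeta I,\dots,\zeta^{p-1}I)$. The $(k,l)$ block of $\Delta^{-1}Q\Delta$ is $\zeta^mA_{kl}/(1-\zeta^p)$, where $m\equiv l-k \pmod p$ and $0\le m<p$. Since

$$\frac{\zeta^m}{1-\zeta^p}=\frac1p\sum_{j=0}^{p-1}\frac{\eta^{-jm}}{1-\eta^j\zeta},$$

we have

$$\Delta^{-1}Q\Delta=\frac1p\sum_{j=0}^{p-1}\frac{A^{(j)}}{1-\eta^j\zeta}. \tag{6}$$

If $w$ is a unit eigenvector of (6) for the eigenvalue $1/\omega$, then the numbers $\alpha_j=w^*A^{(j)}w$ form a point of $P$ which satisfies (5).

Conversely, let $\alpha\in P$, and take blocks of order one. The vectors $f_j=p^{-1/2}V^{-j}(1,\dots,1)^T$ are orthonormal. The Hermitian matrix $A=\sum\alpha_jf_jf_j^*$ has unit diagonal and eigenvalues $\alpha_j$, and $A^{(j)}f_0=\alpha_jf_0$. By (6), every root of (5) gives an eigenvalue $\zeta^p$ of its SOR operator. Replacing each complex entry by the corresponding real $2\times2$ matrix yields a member of $\mathcal K(\mu,\nu)$ with the same property. ∎

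For $p=2$, equation (5) reduces to Young's relation between the eigenvalues of $B$ and $\mathcal L_\omega$. Scaling by powers of a root of $\lambda$ is the device of Young [21] and Varga [17]. Circulant extremal matrices also occur in the determination of all possible traces of a product of $p$ rank-one projections [8, 11, 20]. That problem corresponds to the limiting case $\omega=\mu=1$, $\nu=p-1$.

**3. The comparison when $\mu=(p-1)\nu$.** In this section $p\ge3$, $0<\nu<1/(p-1)$ and $\mu=(p-1)\nu$. By Hoffman's inequality, membership in $\mathcal K(\mu,\nu)$ now amounts to the single condition $B\ge-\nu I$.

The left side of (1) increases from $p$ to $\infty$, so $h$ is well defined. We put

$$r=e^{-h},\qquad q=r^{p-1},\qquad s=r^{p+1},\qquad \omega_*=1+s,\qquad\theta=\omega_*\nu,\qquad \gamma=\Bigl(\sum_{k=0}^{p-1}r^{-2k}\Bigr)^{-1}.$$

Equation (1) reads $1/\nu=(1-q)(1+qr^2)/\bigl(q(1-r^2)\bigr)$. Therefore

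$$\theta=\frac{q(1-r^2)}{1-q},\qquad 1+s+\theta=\frac{1-q^2r^2}{1-q},\qquad\gamma=\frac{q^2(1-r^2)}{1-q^2r^2},$$

and we have the three identities

$$s+\theta=q(1+\theta),\qquad\gamma(1+s+\theta)=q\theta,\qquad(s+\theta)(1+\theta)-\theta(1+s+\theta)=s. \tag{7}$$

We first estimate the error of SOR with the factor $\omega_*$. The matrix $I+B/\nu$ is positive semidefinite, and its diagonal blocks are identities. Hence there are matrices $E_k$ with $E_k^TE_k=I$ and $B_{kl}=\nu E_k^TE_l$ for $k\neq l$.

Let the initial error $e$ have the blocks $e_0,\dots,e_{p-1}$, and put $y_{k+1-p}=E_ke_k$. For $\ell\ge1$, the $\ell$th relaxation changes the block with index $k\equiv\ell-1\pmod p$. Let $y_\ell$ be $E_k$ times the new error in that block, and let $\Pi_\ell$ be the orthogonal projection $E_kE_k^T$. Finally, put $v_\ell=y_\ell+y_{\ell-1}+\dots+y_{\ell-p+1}$. The relaxation formula and the relation $v_\ell=v_{\ell-1}+y_\ell-y_{\ell-p}$ give

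$$\begin{aligned}
y_\ell&=-(s+\theta)\,y_{\ell-p}+\theta\,\Pi_\ell v_{\ell-1},\\
\Pi_\ell v_\ell&=-(1+s+\theta)\,y_{\ell-p}+(1+\theta)\,\Pi_\ell v_{\ell-1},\\
(I-\Pi_\ell)v_\ell&=(I-\Pi_\ell)v_{\ell-1}.
\end{aligned}$$

We expand $\|y_\ell\|^2-\gamma\|\Pi_\ell v_\ell\|^2$ by means of the first two lines. By (7), the mixed terms cancel, and the remaining coefficients are $qs=r^{2p}$ and $-\gamma s/q=-\gamma r^2$. Thus

$$\|y_\ell\|^2-\gamma\|\Pi_\ell v_\ell\|^2=r^{2p}\|y_{\ell-p}\|^2-\gamma r^2\|\Pi_\ell v_{\ell-1}\|^2 .$$

Since $r<1$, the third line then gives

$$\|y_\ell\|^2-\gamma\|v_\ell\|^2\le r^{2p}\|y_{\ell-p}\|^2-\gamma r^2\|v_{\ell-1}\|^2 .$$

This says that $F_\ell\le r^2F_{\ell-1}$, where

$$F_\ell=\sum_{k=0}^{p-1}r^{2k}\|y_{\ell-k}\|^2-\gamma\|v_\ell\|^2=\sum_{k=0}^{p-1}r^{2k}\bigl\|y_{\ell-k}-\gamma r^{-2k}v_\ell\bigr\|^2 .$$

Clearly $F_0\le\|e\|^2$. The terms $k=0,1$ of the last sum, together with the Cauchy–Schwarz inequality, yield

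$$\|y_\ell-r^2y_{\ell-1}\|\le\bigl((1+r^2)F_\ell\bigr)^{1/2}\le\sqrt2\,r^\ell\|e\| .$$

By induction, $\|y_\ell\|\le\sqrt2\,r^\ell\|e\|/(1-r)$ for all $\ell\ge0$. The squared norm of the error after $n$ sweeps is the sum of $\|y_\ell\|^2$ over $(n-1)p<\ell\le np$. Therefore

$$\|\mathcal L_{\omega_*}^{\,n}\|\le\frac{\sqrt{2p}\;r}{1-r}\;r^{p(n-1)}\qquad(n\ge1). \tag{8}$$

In particular $\rho(\mathcal L_{\omega_*})\le r^p$.

To see that no factor does better, take the matrix of order $p$ with $B=\nu(J-I)$, where all entries of $J$ are $1$. Its Jacobi eigenvalues are $\mu$ and $-\nu$. (With the opposite sign, this matrix is the slow example of Sun and Ye [14] for the Gauss–Seidel method.) If $\zeta$ is a zero of

$$f_\omega(\zeta)=\zeta^p+\omega-1-\omega\nu(\zeta+\zeta^2+\dots+\zeta^{p-1}),$$

then one sweep multiplies the vector $(1,\zeta,\dots,\zeta^{p-1})^T$ by $\zeta^p$. By (7),

$$(1-r)f_{\omega_*}(r)=(1+\theta)r^p-(s+\theta)r+s-r^{p+1}=0,$$

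so $\rho(\mathcal L_{\omega_*})=r^p$ for this matrix. For another factor $\omega$, put $\varepsilon=1-\omega_*/\omega$. Then

$$(\omega_*/\omega)f_\omega(\zeta)=f_{\omega_*}(\zeta)+\varepsilon(1-\zeta^p). \tag{9}$$

If $\omega<\omega_*$, then $f_\omega(r)<0<f_\omega(1)$, and $f_\omega$ has a zero larger than $r$.

If $\omega>\omega_*$, we use the first step of the Schur–Cohn test [13]: when a real polynomial $f(w)=\sum d_kw^k$ of degree $p$ has all its zeros in $|w|\le1$, then

$$|d_0d_{p-1}-d_pd_1|\le d_p^2-d_0^2 . \tag{10}$$

Indeed, if the zeros lie in $|w|<1$, then $|d_0|<|d_p|$. By Rouché's theorem, the zeros of $\bigl(d_pf(w)-d_0w^pf(1/w)\bigr)/w$ lie there too. Comparing the leading and constant coefficients of this polynomial gives (10), and the general case follows by a limit.

Substituting $\zeta=rw$ in (9), we obtain $d_p=(1-\varepsilon)qr$, $d_{p-1}=-\theta q$, $d_1=-\theta r$ and $d_0=qr^2+\varepsilon$. Hence

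$$(d_0d_{p-1}-d_pd_1)-(d_p^2-d_0^2)=\frac{\varepsilon q}{1-q}\Bigl(2r^2(1-q^2)-q(1-r^4)\Bigr)+\varepsilon^2(1-q^2r^2).$$

Because $p\ge3$, we have $q\le r^2$, and the right side is positive. So (10) fails, and $f_\omega$ again has a zero of modulus greater than $r$. We have proved

**Theorem 2.** *Let $p\ge3$, $0<\nu<1/(p-1)$ and $\mu=(p-1)\nu$. Let $h$ be given by* (1), *and let $\omega_*=1+e^{-(p+1)h}$. Then every $A\in\mathcal K(\mu,\nu)$ satisfies* (8), *and*

$$\rho(\mathcal L_{\omega_*})\le e^{-ph}=(\omega_*-1)^{p/(p+1)} .$$

*For the matrix with $B=\nu(J-I)$ equality holds, and $\rho(\mathcal L_\omega)>e^{-ph}$ for every $\omega\ne\omega_*$. Thus $R_S=ph$, and $\omega_*$ is the only optimal factor for the class.*

We now compare $R_S$ with $R_C$. Since $\mu+\nu=p\nu$, equations (1) and (4) give the exact relation

$$\cosh^2\frac{R_C}{2}=\frac{\sinh R_S}{p\sinh(R_S/p)}=\frac1p\sum_k\cosh kh, \tag{11}$$

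where $k$ runs through $p-1,\ p-3,\dots,1-p$. The mean of $k^2$ is $(p^2-1)/3$. Put

$$K=\max\Bigl\{p-1,\ \bigl(2(p^2-1)/3\bigr)^{1/2}\Bigr\},$$

so that $p/K$ is the constant $\Gamma_p$ of (2). For $n\ge1$, the mean of $k^{2n}$ is at most $K^{2n-2}(p^2-1)/3\le K^{2n}/2$. The first inequality is strict for $n\geq2$, since some $k$ satisfies $0<|k|<K$. Comparing power series, we find

$$\cosh^2\frac{R_C}2<\frac{1+\cosh Kh}2=\cosh^2\frac{Kh}2 .$$

Hence $R_C<Kh$. Moreover, (11) shows that $R_C/h\to(2(p^2-1)/3)^{1/2}$ as $h\to0$, and that $R_C/h\to p-1$ as $h\to\infty$. This gives our extension of Theorem 1 of [16].

**Theorem 3.** *Let $p\ge3$, $0<\mu<1$ and $\nu=\mu/(p-1)$. For every $A\in\mathcal K(\mu,\nu)$, the rate of SOR with the factor $\omega_*$ exceeds $\Gamma_pR_C$. It therefore exceeds $\Gamma_p$ times the average rate on $[-\nu,\mu]$, at any step, of any semi-iterative method based on the Jacobi method. No larger constant is valid for all $\mu$, however the factor is chosen, since*

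$$\lim_{\mu\to0}\frac{R_S}{R_C}=\frac p{p-1},\qquad\lim_{\mu\to1}\frac{R_S}{R_C}=\Bigl(\frac{3p^2}{2(p^2-1)}\Bigr)^{1/2}.$$

When $-\nu$ and $\mu$ are both eigenvalues of $B$, the rates compared here are exactly those of [16]. When the Jacobi spectrum spans a shorter interval, Theorem 3 says nothing about polynomials fitted to that interval.

As an example, take finitely many triangles $T$ of the triangular lattice, with the vertices colored in three colors. Choose weights $k_T>0$ and a number $\epsilon>0$, and let

$$u^TAu=\sum_Tk_T\Bigl(\sum_{\{i,j\}\subset T}(u_i-u_j)^2+2\epsilon\sum_{i\in T}u_i^2\Bigr).$$

This is a seven-point diffusion operator with absorption and natural boundary conditions, and it does not have property (A). The first inner sum equals $3\sum u_i^2-(\sum u_i)^2$. Hence the Jacobi spectrum lies in $[-\mu/2,\mu]$, with $\mu=1/(1+\epsilon)$. The upper end is attained by the constant vector, and the lower end by the vector with values $1,-1,0$ on the three colors. For $\mu=0.99$, Kahan's bound for the convergence factor of SOR is $0.868$, the Chebyshev factor $e^{-R_C}$ is $0.849$, and Theorem 2 gives $0.808$.

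**4. Extension to arbitrary intervals.** We now fix $p\ge3$, allow any $\nu$ satisfying (3), and let $a=1-\mu$ tend to zero. Constants implied by $O(\cdot)$ are uniform in $\alpha\in P$.

With $\zeta=e^{-z/p}$ and $z=x+iy$, equation (5) becomes

$$H_\alpha(z):=\frac1p\sum_{j=0}^{p-1}\alpha_j\coth\frac{z-2\pi ij}{2p}=\sigma . \tag{12}$$

Since

$$\operatorname{Re}\coth(u+iv)=\frac{\sinh u\cosh u}{\sinh^2u+\sin^2v},$$

every root has $x>0$. By Theorem 1, the rate guaranteed by the factor $\omega$ is the least value of $x$ among the roots of (12), as $\alpha$ ranges over $P$. It suffices to consider roots with $|y|\le\pi$.

Put

$$\tau_\alpha=\frac1p\sum_{j=1}^{p-1}\alpha_j\cot\frac{\pi j}p,\qquad\kappa_\alpha=\frac1{2p^2}\sum_{j=1}^{p-1}\alpha_j\csc^2\frac{\pi j}p,\qquad\kappa=\frac{p+1}{6p}.$$

Here $\kappa$ is the value of $\kappa_\alpha$ at $\alpha=(0,b,\dots,b)$, where $b=p/(p-1)$. For small $z$, writing $M=2\alpha_0/|z|^2$, we have

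$$zH_\alpha(z)=2\alpha_0+i\tau_\alpha z+\kappa_\alpha z^2+O(\alpha_0|z|^2+|z|^3), \tag{13}$$

$$\operatorname{Re}H_\alpha(z)=x\,(M+\kappa_\alpha)\bigl(1+O(|z|)\bigr). \tag{14}$$

The comparison is governed by the number

$$c=\max\{\tau_\alpha:\ \alpha\in P,\ \alpha_0=a\}.$$

We need three facts about it. Let $\delta=\nu-\mu/(p-1)\ge0$.

First, if $\alpha_0=a$, the numbers $1+\nu-\alpha_j$, $j\ge1$, lie in $[0,\mu+\nu]$ and have the sum $(p-1)\delta$. The cotangents have sum zero, so it is best to place this whole sum at $j=p-1$ when that is allowed. Thus

$$c=\frac{p-1}{p}\,\delta\cot\frac\pi p\qquad\text{if }(p-1)\delta\le\mu+\nu. \tag{15}$$

Second, start from $\alpha_1=\dots=\alpha_{p-1}=1+\mu/(p-1)$ and move the amount $\min(\delta,\mu)$ from $\alpha_{p-1}$ to $\alpha_1$. This shows that, in all cases,

$$c\ge\frac2p\min(\delta,\mu)\cot\frac\pi p. \tag{16}$$

Third, $|\tau_\alpha|\le c+O(\alpha_0)$ on $P$. For we can lower $\alpha_0$ to $a$ while raising the other coordinates by the same total, and the exchange $j\leftrightarrow p-j$ reverses the sign of $\tau_\alpha$.

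Finally, for $C\ge0$ define

$$X(C)=\Bigl(\max_{m\ge2}\Bigl[\frac2m-\frac{C^2}{(m-1)^2}\Bigr]\Bigr)^{1/2}. \tag{17}$$

Differentiation shows that $X^2=1-C^2$ for $C\le\frac12$. For $C\ge\frac12$ it gives $X^2=(m+1)/m^2$, where $m\ge2$ is determined by $C^2=(m-1)^3/m^2$. So $X$ is continuous, positive and strictly decreasing, and $X(C)\sim1/C$ as $C\to\infty$.

**Theorem 4.** *Let $p\ge3$ be fixed. As $\mu\to1$, uniformly for $\nu$ satisfying* (3),

$$R_S\sim\Bigl(\frac{1-\mu}{\kappa}\Bigr)^{1/2}X\Bigl(\frac{c}{\sqrt{\kappa(1-\mu)}}\Bigr).$$

**Proof.** It is enough to consider sequences along which $a\to0$ and $c/\sqrt{\kappa a}\to C\in[0,\infty]$. We pass to subsequences freely. Let $\hat\alpha$ be a point at which the maximum defining $c$ is attained. We make three preliminary observations.

(i) Suppose that $|\sigma-ic|^2/a\to\infty$. For $\alpha=\hat\alpha$, equation (12) has the form $2a-(\sigma-ic)z+O(|z|^2)=0$, by (13). By Rouché's theorem it has a root

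$$z=(1+o(1))\,\frac{2a}{\sigma-ic}.$$

(ii) Suppose that roots $z$ of (12) tend to $0$, and that $M-\kappa_\alpha$ stays above a positive constant. Divide (13) by $z$ and take imaginary parts. Using $|\tau_\alpha|\le c+O(\alpha_0)$ and $2\alpha_0=M|z|^2$, we get

$$|y|\le \frac{c}{M-\kappa_\alpha}+O(|z|^2).$$

Together with (14), this gives

$$2a\le M|z|^2\le(1+o(1))\,M\Bigl[\frac{\sigma^2}{(M+\kappa_\alpha)^2}+\frac{c^2}{(M-\kappa_\alpha)^2}\Bigr]. \tag{18}$$

(iii) Suppose that $0\le\alpha_j\le b$, $\sum\alpha_j=p$, and $H_\alpha(iy)=0$ for a real $y\notin2\pi\mathbb Z$. Then $H_\alpha'(iy)\le3\kappa$, with equality if $\alpha_0=0$.

To see this, write $\alpha_j=b(1-w_j)$, so that $w_j\ge0$ and $\sum w_j=1$. Let $t_j=\cot\bigl((y-2\pi j)/2p\bigr)$ and $T=p\cot(y/2)$. The standard cotangent identities give $\sum t_j=T$ and $\sum(1+t_j^2)=p^2+T^2$. The equation $H_\alpha(iy)=0$ says that $\sum w_jt_j=T$. Hence

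$$H_\alpha'(iy)=\frac1{2p^2}\sum\alpha_j(1+t_j^2)=\frac b{2p^2}\Bigl[p^2-1+\Bigl(\sum w_jt_j\Bigr)^2-\sum w_jt_j^2\Bigr]\le\frac{b(p^2-1)}{2p^2}=3\kappa .$$

Equality holds when $w_0=1$.

*The case $C=\infty$.* We must show that $R_S\sim a/c$. For any choice of the factors, (i) gives a root with

$$x\le\frac{2a\sigma}{\sigma^2+c^2}+o\Bigl(\frac ac\Bigr)\le(1+o(1))\frac ac .$$

For the reverse inequality take $\sigma=c$, and consider roots with $x\le a/c$ and $|y|\le\pi$. Then $x\to0$ and $\sigma/x\to\infty$. If $y$ stayed away from $0$, we would have $\sigma=\operatorname{Re}H_\alpha(z)=O(x)$. So $z\to0$. By (14), $M\to\infty$ and $x\sim c/M$. Now (18) gives

$$2a\le(2+o(1))\,c^2/M=(2+o(1))\,cx,$$

as required.

*The case $C<\infty$: lower bound.* By (16), $\delta\to0$, so that $1+\nu\to b$. Write $X=X(C)$, and let $m_0\ge2$ attain the maximum in (17). Take $\sigma=S\sqrt{\kappa a}$, with $S=(m_0+1)X$.

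Suppose that there are roots with $|y|\le\pi$ and $\lim x\sqrt{\kappa/a}<X$. Then

$$\lim\sigma/x>(m_0+1)\kappa\ge3\kappa . \tag{19}$$

We may assume that $\alpha\to\alpha^0$ and $y\to y_0$. If $y_0\ne0$, then $H_{\alpha^0}(iy_0)=0$. Since $H_\alpha$ is purely imaginary on the imaginary axis, we also have $\sigma/x\to H'_{\alpha^0}(iy_0)$. By (iii) this limit is at most $3\kappa$, contrary to (19).

Thus $z\to0$. By (13), $\alpha_0\to0$. This forces $\alpha^0=(0,b,\dots,b)$, and so $\kappa_\alpha\to\kappa$. By (14) and (19), $M/\kappa$ has a limit $m$ with $m_0<m\le\infty$. Then (18) gives

$$2\le\frac{mS^2}{(m+1)^2}+\frac{mC^2}{(m-1)^2},$$

the right side being $0$ if $m=\infty$. But the right side decreases strictly for $m>1$, and it equals $2$ at $m=m_0$. This contradiction shows that $R_S\ge(X-o(1))\sqrt{a/\kappa}$.

*The case $C<\infty$: upper bound.* Let the factors be arbitrary, with $\sigma/\sqrt{\kappa a}\to S\in[0,\infty]$. We must find a root with $x\le(X+o(1))\sqrt{a/\kappa}$. If $S=\infty$, (i) supplies one.

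Let $S\le3X$. For $\alpha=(0,b,\dots,b)$, the real function $iH_\alpha(iy)$ passes from $+\infty$ to $-\infty$ on $2\pi<y<4\pi$; here we use $p\ge3$. It therefore has a zero $y_0$ in this interval, and $H_\alpha'(iy_0)=3\kappa$ by (iii). Now take the point of $P$ with $\alpha_0=a$ and all other coordinates equal. By the implicit function theorem, (12) has a root

$$z=iy_0+\frac{\sigma}{3\kappa}+O(a),$$

and this root has the required property.

Let $3X<S<\infty$. Take $\alpha=\hat\alpha$, so that $\kappa_\alpha\to\kappa$, and put $z=Z\sqrt{a/\kappa}$. By (13), $z(H_\alpha(z)-\sigma)/a$ tends locally uniformly to

$$Z^2-(S-iC)Z+2 .$$

By Hurwitz's theorem, it suffices to find a zero of this quadratic with $\operatorname{Re}Z\le X$. Choose a zero with $m:=2/|Z|^2\ge1$. Then $S=(m+1)\operatorname{Re}Z$ and $C=(m-1)\operatorname{Im}Z$. If $m\le2$, then $m/(m+1)^2\ge2/9$ and $m\ge2(m-1)^2$, so that

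$$2=\frac{mS^2}{(m+1)^2}+m(\operatorname{Im}Z)^2\ge\frac{2S^2}9+2C^2>2(X^2+C^2)\ge2 .$$

This is impossible. Hence $m>2$, and $(\operatorname{Re}Z)^2=2/m-C^2/(m-1)^2\le X^2$. ∎

By (4), $R_C\sim2\bigl(a/(1+\nu)\bigr)^{1/2}$. Suppose that $\delta/\sqrt a\to\beta$. If $\beta$ is finite, Theorem 4 and (15) give

$$\frac{R_S}{R_C}\longrightarrow\Bigl(\frac{3p^2}{2(p^2-1)}\Bigr)^{1/2}X\Bigl(\frac{(p-1)\,\beta\cot(\pi/p)}{p\sqrt\kappa}\Bigr). \tag{20}$$

If $\beta=\infty$, the ratio tends to $0$, by (16).

The right side of (20) decreases strictly with $\beta$. It equals $1$ when $X^2=2(p^2-1)/(3p^2)$. This value is less than $\frac34$, so the second formula for $X$ applies. Let $m_p$ be the positive root of $2(p^2-1)m^2=3p^2(m+1)$, and put

$$\beta_p=\frac p{p-1}\Bigl(\frac{p+1}{6p}\Bigr)^{1/2}\frac{(m_p-1)^{3/2}}{m_p}\tan\frac\pi p .$$

For instance, $\beta_3=0.841\ldots$. We have obtained

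**Theorem 5.** *Let $p\ge3$ be fixed. Let $\mu\to1$, with $\nu$ satisfying* (3) *and*

$$\frac{\nu-\mu/(p-1)}{\sqrt{1-\mu}}\to\beta\in[0,\infty].$$

*Then $R_S/R_C$ tends to the limit* (20), *or to $0$ if $\beta=\infty$. The limit is greater than $1$ if $\beta<\beta_p$, and less than $1$ if $\beta>\beta_p$.*

The upper bounds in the proof of Theorem 4 used only two points of $P$, and neither depends on $\omega$. Form the direct sum, color by color, of the two matrices given by Theorem 1. Its rate is at most $(1+o(1))R_S$ for all factors at once. So the loss for $\beta>\beta_p$ remains even if the factor is fitted to the individual matrix. Particular matrices may of course converge much faster than the worst case.

At the other end of the range (3), where $\nu=(p-1)\mu$, the only assumption is $B\le\mu I$. Here $c=\mu\cot(\pi/p)$, and Theorem 4 gives $R_S\sim(1-\mu)\tan(\pi/p)$.

**5. Extension to polynomials in $\mathcal L_{\omega_*}$.** We return to the assumptions and notation of §3, and write $\Sigma=\Sigma_{\omega_*}$. The best rate which semi-iteration based on $\mathcal L_{\omega_*}$ can guarantee on the class is

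$$R^*=\sup_{n\ge1}\ \sup_{\varphi_n}\Bigl(-\frac1n\log\max_\Sigma|\varphi_n|\Bigr),$$

where $\varphi_n$ is as in §2. For $p=2$ and Young's optimal factor, the eigenvalues fill a circle about the origin. Zarantonello's lemma [16, Theorems 3 and 4] then gives $R^*=R_S$. For $p\ge3$ the outcome is different.

After multiplication by $1-\zeta^p$, equation (5) is a polynomial equation of degree $p$ with the same roots. Its leading coefficient is $1+\sigma$ and its constant term is $1-\sigma$. So the moduli of its roots have the product $\omega_*-1=r^{p+1}$. Each modulus is at most $r$, by Theorems 1 and 2, and hence each is at least $r^2$. Thus

$$\Sigma\subset\{\lambda:\ r^{2p}\le|\lambda|\le r^p\}. \tag{21}$$

The set $\Sigma$ is compact and symmetric about the real axis. It is also connected. Indeed, the roots move continuously as $\alpha$ moves along a segment to $(1,\dots,1)$, where they all give $\lambda=1-\omega_*$.

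Furthermore, $\Sigma$ separates $0$ from $\infty$. Otherwise there would be a continuous branch of $\arg\lambda$ on $\Sigma$, vanishing at the point $r^p\in\Sigma$. By connectedness, $\arg\lambda+\arg\bar\lambda$ would vanish on all of $\Sigma$. This is impossible at the negative point $1-\omega_*$.

Let $g$ be the Green's function, with pole at infinity, of the unbounded component of the complement of $\Sigma$. We set $g=0$ elsewhere. It is classical that

$$R^*=g(1);$$

Bernstein's lemma gives $\max_\Sigma|\varphi_n|\ge e^{-ng(1)}$, and the normalized Faber polynomials attain this bound in the $n$th root sense [2], [12, §5.5]. Put $v_\mu(Z)=g(e^{-R_SZ})/R_S$. Since $r^p=e^{-R_S}$, comparison with the two circles in (21) gives

$$1-\operatorname{Re}Z\le v_\mu(Z)\le\max(0,\,2-\operatorname{Re}Z). \tag{22}$$

**Theorem 6.** *Let $p\ge3$ be fixed, and let $\nu=\mu/(p-1)$. Then $R_S\le R^*\le2R_S$ for $0<\mu<1$, and*

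$$\lim_{\mu\to1}\frac{R^*}{R_S}=\sqrt2,\qquad\lim_{\mu\to1}\frac{R^*}{R_C}=\Bigl(\frac{3p^2}{p^2-1}\Bigr)^{1/2}.$$

**Proof.** The inequalities are (22) at $Z=0$. The second limit follows from the first and Theorem 3. It remains to show that $v_\mu(0)\to\sqrt2$.

From (1) we have $R_S^2\sim a/\kappa$ and $\sigma=\tanh\bigl((p+1)h/2\bigr)\sim3\kappa R_S$. Here $c=0$, so $\tau_\alpha=O(\alpha_0)$. Consider roots $z=R_SZ$ of (12) with $Z$ bounded. By (13), $\alpha_0=O(a)$, and hence $\kappa_\alpha\to\kappa$. Dividing (13) by $a$, we see that every limit point of $Z$ satisfies

$$Z^2-3Z+2t=0$$

for some $t\ge1$, namely a limit point of $\alpha_0/a$. Conversely, fix $t\ge1$, and take $\alpha_0=ta$ with the other coordinates equal. By Hurwitz's theorem, both roots of this quadratic are such limits. So the sets $\{Z:e^{-R_SZ}\in\Sigma\}$ converge locally to the union of the segment $[1,2]$ and the line $\operatorname{Re}Z=\frac32$.

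Let $\Omega$ be the half-plane $\operatorname{Re}Z<\frac32$ with the segment $[1,\frac32)$ removed. A compact subset of $\Omega$ lies in a compact connected subset of $\Omega$ containing $0$. For $\mu$ near $1$, it is therefore mapped into the unbounded component of the complement of $\Sigma$, and $v_\mu$ is harmonic near it. By (22), every sequence $\mu\to1$ has a subsequence along which $v_\mu$ converges locally uniformly in $\Omega$ to a harmonic function $v\ge0$.

For the boundary values we use Beurling's estimate [4, Chapter III], [15]: if $u$ is continuous and subharmonic in the unit disc, $0\le u\le1$, and $u$ vanishes on a continuum joining the center to the circumference, then $u(w)=O(|w|^{1/2})$ with an absolute constant.

Let $Z_0\in\partial\Omega$. There are points $Z_\mu\to Z_0$ with $e^{-R_SZ_\mu}\in\Sigma$. The set $\Sigma$ is connected and contains the distant point $1-\omega_*$. So for $\mu$ near $1$, $v_\mu$ vanishes on a continuum joining $Z_\mu$ to the circle $|Z-Z_\mu|=1$. By Beurling's estimate and (22), $v(Z)=O(|Z-Z_0|^{1/2})$ near $Z_0$. Thus $v$ vanishes on $\partial\Omega$.

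The function $\operatorname{Re}\sqrt{(Z-1)(Z-2)}$, with the principal square root, is also harmonic in $\Omega$ and vanishes on $\partial\Omega$. By (22), it differs from $v$ by a bounded function. By the maximum principle the two functions coincide. Hence $v(0)=\sqrt2$ for every such subsequence. ∎

The last limit in Theorem 6 exceeds $\sqrt3$ for every $p$. At $p=2$ the same expression equals $2$, the constant of Young and Varga.

## REFERENCES

1. L. M. Adams, R. J. LeVeque and D. M. Young, *Analysis of the SOR iteration for the 9-point Laplacian*, SIAM J. Numer. Anal., 25 (1988), pp. 1156–1180.
2. M. Eiermann, W. Niethammer and R. S. Varga, *A study of semiiterative methods for nonsymmetric systems of linear equations*, Numer. Math., 47 (1985), pp. 505–533.
3. M. Eiermann and R. S. Varga, *Is the optimal ω best for the SOR iteration method?*, Linear Algebra Appl., 182 (1993), pp. 257–277.
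4. J. B. Garnett and D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.
5. A. Hadjidimos and N. S. Stylianopoulos, *Optimal semi-iterative methods for complex SOR with results from potential theory*, Numer. Math., 103 (2006), pp. 591–610.
6. A. J. Hoffman, *On eigenvalues and colorings of graphs*, in Graph Theory and Its Applications, Academic Press, 1970, pp. 79–91.
7. W. Kahan, *Gauss–Seidel methods of solving large systems of linear equations*, Thesis, University of Toronto, 1958.
8. M.-S. Li and Y.-X. Tan, *On the Bargmann invariants for quantum imaginarity*, arXiv:2412.08022.
9. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.
10. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.
11. S. S. Pratapsi, J. Gouveia, L. Novo and E. F. Galvão, *An elementary characterization of Bargmann invariants*, arXiv:2506.17132.
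12. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
13. I. Schur, *Über Potenzreihen, die im Innern des Einheitskreises beschränkt sind*, J. Reine Angew. Math., 147 (1917), pp. 205–232, and 148 (1918), pp. 122–145.
14. R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: O(n²) gap with randomized version*, arXiv:1604.07130.
15. M. Tsuji, *Potential Theory in Modern Function Theory*, Maruzen, 1959.
16. R. S. Varga, *A comparison of the successive overrelaxation method and semi-iterative methods using Chebyshev polynomials*, J. Soc. Indust. Appl. Math., 5 (1957), pp. 39–46.
17. R. S. Varga, *p-cyclic matrices: a generalization of the Young–Frankel successive overrelaxation scheme*, Pacific J. Math., 9 (1959), pp. 617–628.
18. R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, 1962.
19. P. Wocjan and C. Elphick, *New spectral bounds on the chromatic number encompassing all eigenvalues of the adjacency matrix*, Electron. J. Combin., 20 (2013), no. 3, P39.
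20. J. Xu, *Numerical ranges of Bargmann invariants*, arXiv:2506.13266.
21. D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.
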